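\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbf{V}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ok}{\mathrm{ok}}
\newcommand{\Node}{\mathrm{Node}}
\newcommand{\eps}{\varepsilon}
\newcommand{\from}{\mathrel{:\!-}}

\title{A Short Proof that Monotone Determinacy by $\eps$-free Regular Path Views\\
Gives Datalog Rewritings of Regular Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to answer a Regular Path Query (RPQ) on a graph database when
only some RPQ views of the database are available. Francis, Segoufin and
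Sirangelo showed that if the answer is a monotone function of the views, then
a Datalog query over the views computes it. We give a short, self-contained
proof that uses neither constraint satisfaction nor pebble games. The
rewriting is given by three explicit rule schemes, and its soundness has to be
checked on one database only.

The theorem is proved for $\eps$-free views, that is, views that do not match
paths of length~$0$. The original statement does not spell out this
assumption, and we show that it fails without it. For arbitrary RPQ views, we
prove that our program is a rewriting whenever any Datalog rewriting exists.
\end{abstract}

\section{Introduction}

A graph database is a directed graph with labeled edges. The basic way of
querying it is by a \emph{Regular Path Query} (RPQ), which returns the
endpoints of the paths spelling a word of a given regular language. Often, for
instance in data integration or caching, the database $D$ itself is out of
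reach, and one only has the answers $\V(D)$ to a fixed set $\V$ of RPQs,
called a \emph{view}.

The view \emph{determines} a query $Q$ if $Q(D)$ is a function of $\V(D)$. One
then wants a \emph{rewriting}, a query that computes this function, preferably
in a language with efficient evaluation such as Datalog. Datalog queries are
monotone, so a Datalog rewriting can exist only if the function is monotone.
The main theorem of Francis, Segoufin and Sirangelo~\cite{FSS15} is the
converse: for RPQ views and queries, monotone determinacy implies that there
is a Datalog rewriting.

This paper gives a simpler proof of that theorem. We write down a Datalog
program that visibly finds every answer, and that makes no mistake on small
databases. A mistake on any database would be carried by a homomorphism to a
mistake on a small one, so there are none.

One point in the statement needs care. Suppose that paths of length~$0$ are
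allowed and that the empty word $\eps$ belongs to the language of a view. A
monotone rewriting may then have to test that two nodes are different, which
Datalog cannot do, and the theorem fails (Example~\ref{ex:eps}). We therefore
state it for $\eps$-free views (Theorem~\ref{thm:main}). If paths are nonempty
by convention, this is no restriction. Otherwise no true case of the original
statement is lost either, since for every RPQ view our program is a rewriting
as soon as some Datalog query is (Proposition~\ref{prop:eps}).

\paragraph{Related work}
The closest work, and the only other proof of the theorem that we know of,
is~\cite[Section~6]{FSS15}. It rests on two earlier results. Calvanese, De
Giacomo, Lenzerini and Vardi~\cite{CDLV00} express certain answers through a
constraint satisfaction problem with a finite template. Feder and
Vardi~\cite{FV98} attach to each template canonical Datalog programs, described
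by pebble games. The proof in~\cite{FSS15} then analyzes the game on the view
of a simple path, using a family of equivalence relations on its nodes. It
assembles the partial homomorphisms of a winning strategy into a total one, and
finally passes from paths to all databases.

Our proof needs neither of the two earlier results, nor the analysis of the
game. The reason is that our program is built from the paths that witness the
query, and not from the template. We do reuse several ideas. The database of
sets of states in Lemma~\ref{lem:small} is modeled on the template
of~\cite{CDLV00}, which is essentially its view image. The use of simple paths
comes from~\cite{FSS15}. So does the idea of applying the pigeonhole principle
to pairs made of a template element and a state of the view automaton, and we
obtain the same bound on the arity. Replacing a long tuple by all its shorter
subtuples is the usual idea behind local consistency~\cite{FV98}.

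Lemma~\ref{lem:trace} is the version for paths of the canonical rewriting known
for conjunctive queries~\cite{NSV10}. Its second part corresponds to the
passage from monotone to homomorphic determinacy of Benedikt, Kikot,
Ostropolski-Nalewaja and Romero~\cite[Lemma~4]{BKOR20}; we prove it directly.
Those authors obtain Datalog rewritings for other recursive languages when the
view images of the unfoldings of the query have bounded treewidth (see
also~\cite{BKMO24}). This does not cover RPQ views, as the view $a^+$ turns a
path into a transitive tournament. Finally, monotone determinacy for RPQs was
shown decidable in~\cite{CDLV02}, whereas determinacy is
undecidable~\cite{GMO18}.

\section{Preliminaries}

\paragraph{Graph databases and paths}
A \emph{graph database} $D$ over a finite alphabet $\sigma$, or
\emph{$\sigma$-structure}, has a finite set of nodes and a binary relation on
them for each $a\in\sigma$. We write $|D|$ for its number of nodes. A
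\emph{path} of length $m\ge 0$ is a sequence $x_0a_1x_1\ldots a_mx_m$ such that
$a_i(x_{i-1},x_i)$ holds for $1\le i\le m$. Its \emph{label} is
$a_1\cdots a_m$. A \emph{simple path database} consists of pairwise distinct
nodes $x_0,\ldots,x_m$ and of the edges $a_i(x_{i-1},x_i)$ only. A
\emph{homomorphism} is a map on nodes that sends each edge to an edge with the
same label.

\paragraph{Queries and query languages}
An RPQ $Q$ is specified by a regular language $L(Q)\subseteq\sigma^*$. Its
answer $Q(D)$ is the set of pairs $(u,v)$ such that some path of $D$ from $u$
to $v$ has its label in $L(Q)$.

A \emph{Datalog query}~\cite{AHV95} is a finite set of rules
$I(\bar x)\from I_1(\bar x_1)\wedge\cdots\wedge I_r(\bar x_r)$, without
negation or inequality, in which each variable of the head occurs in the body.
Heads use \emph{internal} symbols, while bodies may also use the symbols of the
input. The query returns the pairs for which a distinguished binary internal
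symbol, the \emph{goal}, has a finite derivation tree from the edges of the
input.

Both kinds of queries are \emph{preserved under homomorphisms}: if
$h\colon D\to D'$ is a homomorphism and $(u,v)$ is an answer on $D$, then
$(h(u),h(v))$ is an answer on $D'$. To see this, apply $h$ to the path or to
the derivation tree.

\paragraph{Views}
An \emph{RPQ view} $\V$ is a finite set of RPQs over $\sigma$, whose names form
a new alphabet $\tau$. It is \emph{$\eps$-free} if $\eps\notin L(V)$ for all
$V\in\V$. The \emph{view image} $\V(D)$ is the $\tau$-structure that interprets
each $V$ as $V(D)$. As in~\cite{FSS15}, its nodes are those that occur in one of
these relations. Accordingly, we only consider $\tau$-structures in which each
node lies on an edge. A homomorphism $D\to D'$ restricts to a homomorphism
$\V(D)\to\V(D')$.

\paragraph{Determinacy and rewriting}
A view $\V$ \emph{determines} $Q$ if $\V(D)=\V(D')$ implies $Q(D)=Q(D')$ for all
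$D,D'$. A query $R$ over $\tau$ is a \emph{rewriting} of $Q$ using $\V$ if
$R(\V(D))=Q(D)$ for all $D$. From now on we fix an RPQ view $\V$ and an RPQ $Q$
over $\sigma$.

\section{Monotone determinacy and rewriting}

\begin{definition}[Monotone determinacy]
The view $\V$ determines $Q$ \emph{in a monotone way} if
$\V(D)\subseteq\V(D')$ implies $Q(D)\subseteq Q(D')$ for all $D,D'$, where view
images are compared relation by relation.
\end{definition}

There is a natural candidate for a rewriting: look in the view image for all
the edges that a path witnessing $Q$ would leave there.

\begin{definition}[Trace]
Let $E$ be a $\tau$-structure. A \emph{trace} in $E$ from $z_0$ to $z_m$, with
label $a_1\cdots a_m\in\sigma^*$, is a sequence $z_0a_1z_1\ldots a_mz_m$, where
the $z_i$ are nodes of $E$, not necessarily distinct, such that for all
$V\in\V$ and all $0\le i<j\le m$,
\[
  a_{i+1}\cdots a_j\in L(V)\quad\Longrightarrow\quad V(z_i,z_j)\text{ holds in }E.
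\]
We let $\Tr(E)$ be the set of pairs $(u,v)$ such that some trace in $E$ from
$u$ to $v$ has its label in $L(Q)$.
\end{definition}

\begin{lemma}\label{lem:trace}
Let $D$ be a graph database over $\sigma$.
\begin{enumerate}
\item[(a)] If $\V$ determines $Q$, then $Q(D)\subseteq\Tr(\V(D))$.
\item[(b)] If $\V$ is $\eps$-free and determines $Q$ in a monotone way, then
  $Q(D)=\Tr(\V(D))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a path of $D$ from $u$ to $v$ with label in $L(Q)$. Both $u$ and $v$
are nodes of $\V(D)$. Otherwise, giving the missing one a fresh name would
remove the answer $(u,v)$ without changing the view image. The path satisfies
all the implications in the definition of a trace. Its nodes outside $\V(D)$
occur in none of the required edges, so replacing them by $u$ gives a trace in
$\V(D)$.

(b) One inclusion is (a). For the other, let $z_0a_1z_1\ldots a_mz_m$ be a
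trace in $\V(D)$ with label in $L(Q)$. Let $\pi=x_0a_1x_1\ldots a_mx_m$ be a
simple path database on fresh nodes. Let $g$ fix the nodes of $D$ and send each
$x_i$ to $z_i$. Define a database $D'$ on the nodes of $D$ and of $\pi$ by
\[
  a(x,y)\text{ holds in }D'\quad\Longleftrightarrow\quad
  a(g(x),g(y))\text{ holds in }D.
\]
We claim that $\V(\pi)\subseteq\V(D')$. Let $(x_i,x_j)\in V(\pi)$. As
$\eps\notin L(V)$, we have $i<j$, so the trace gives $(z_i,z_j)\in V(D)$. A
path of $D$ witnessing this is nonempty, again because $\eps\notin L(V)$.
Replacing its first node by $x_i$ and its last node by $x_j$ gives a path of
$D'$ with the same label, which proves the claim.

Since $(x_0,x_m)\in Q(\pi)$, monotone determinacy gives $(x_0,x_m)\in Q(D')$.
Since $g\colon D'\to D$ is a homomorphism, $(z_0,z_m)\in Q(D)$.
\end{proof}

The assumption on $\eps$ is used nowhere else in the proof of the main theorem.
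The next example shows that it cannot be dropped from that theorem.

\begin{example}\label{ex:eps}
Let $\sigma=\{a\}$, $Q=aa^*$ and $\V=\{V_1,V_2\}$, with $V_1=a^*$ and
$V_2=aaa^*$. A path between distinct nodes is nonempty, and a nonempty cycle
can be traversed twice. Hence, for every $D$,
\[
  Q(D)=\{(u,v)\in V_1(D)\mid u\ne v\}\ \cup\ V_2(D),
\]
so $\V$ determines $Q$ in a monotone way.

Now let $D$ be a single edge $a(u,v)$ with $u\neq v$. The edges of $\V(D)$ are
$V_1(u,u)$, $V_1(u,v)$ and $V_1(v,v)$, so the constant map with value $u$ is a
homomorphism from $\V(D)$ to itself. A Datalog query that returns $(u,v)$ on
$\V(D)$ therefore also returns $(u,u)$. As $Q(D)=\{(u,v)\}$, there is no
Datalog rewriting.
\end{example}

\section{Datalog rewriting}

We come to the theorem of~\cite{FSS15}.

\begin{theorem}\label{thm:main}
Let $\V$ be an $\eps$-free RPQ view and $Q$ an RPQ. If $\V$ determines $Q$ in a
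monotone way, then $Q$ has a Datalog rewriting using $\V$, which can be
computed from $\V$ and $Q$.
\end{theorem}

Conversely, a Datalog rewriting implies monotone determinacy, because
inclusions are homomorphisms. Monotone determinacy of an RPQ by an RPQ view is
decidable in exponential space~\cite{CDLV02}. As in~\cite{FSS15}, this gives:

\begin{corollary}
One can decide in exponential space whether a given RPQ has a Datalog rewriting
using a given $\eps$-free RPQ view.
\end{corollary}

\paragraph{Main idea and sketch of the proof}
By Lemma~\ref{lem:trace}, $\Tr$ is a rewriting. We would like a program that
guesses a trace from left to right. Each new node has to be checked against all
the earlier ones, but a Datalog atom can hold only a fixed number $k$ of them.
So whenever there are $k+1$ entries to remember, the program branches, and asks
that the search succeed \emph{whichever entry is forgotten}.

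If there is a trace, all branches can follow it. If the instance is small, then
two of the $k+1$ entries are always equal, so some branch loses no information
and spells a real trace. The program thus contains $\Tr$, and equals it on
small instances (Section~\ref{sec:small}). This is enough, because every
non-answer of $Q$ maps to a non-answer in one fixed database
(Section~\ref{sec:general}).

\medskip

We fix a nondeterministic automaton $A$ for $L(Q)$, without $\eps$-transitions,
with set of states $S$ and initial state $q_0$. We also fix the product of
complete deterministic automata for the languages $L(V)$, $V\in\V$. It has set
of states $P$ and initial state $p_0$, and $p\cdot w$ is the state that it
reaches from $p$ on the word $w$. For each $V\in\V$ there is a set
$F_V\subseteq P$ such that $w\in L(V)$ iff $p_0\cdot w\in F_V$.

\subsection{The case of small instances}\label{sec:small}

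This step assumes neither determinacy nor $\eps$-freeness.

\begin{proposition}\label{prop:program}
For each $N\ge1$ one can compute a Datalog query $R_N$ such that
$\Tr(E)\subseteq R_N(E)$ for every $\tau$-structure $E$, with equality when
$|E|\le N$.
\end{proposition}

\begin{proof}
A \emph{token} is a pair $t=(x,p)$, where $x$ is a node (in a rule, a variable)
and $p\in P$. It stands for a run of the product automaton that started at $x$
and is now in state $p$. We set
\[
  t\cdot a=(x,\,p\cdot a)
  \qquad\text{and}\qquad
  \ok(t,z)=\bigwedge_{V\in\V\,:\;p\in F_V}V(x,z).
\]
For a sequence $z_0a_1z_1\ldots a_mz_m$ of nodes of $E$ and letters, let
$\Gamma_j=\{(z_i,\,p_0\cdot a_{i+1}\cdots a_j)\mid 0\le i\le j\}$. Thus
$\Gamma_0=\{(z_0,p_0)\}$ and
$\Gamma_{j+1}=(\Gamma_j\cdot a_{j+1})\cup\{(z_{j+1},p_0)\}$. By definition, the
sequence is a trace iff
\begin{equation}\tag{$*$}\label{eq:star}
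  \ok(t\cdot a_{j+1},\,z_{j+1})\text{ holds in $E$ for all $0\le j<m$ and all }t\in\Gamma_j .
\end{equation}

\emph{The program.} Let $k=N\cdot|P|$. We use atoms $I_q(t_1,\ldots,t_k;z,y)$,
where $q\in S$, the $t_i$ are tokens, $z$ is the current node and $y$ is the
target. The states of the tokens are part of the name of the internal symbol,
so there are finitely many such symbols, each of arity $k+2$. The goal is $G$.
The rules are as follows, where $t_1,\ldots,t_k$ carry distinct variables
$x_1,\ldots,x_k$ and range over all choices of states.
\begin{align}
  G(x,y) &\from I_{q_0}\big((x,p_0),\ldots,(x,p_0);\,x,y\big) \label{r:start}\\
  I_q(t_1,\ldots,t_k;\,y,y) &\from \mathrm{true} \label{r:stop}\\
  I_q(t_1,\ldots,t_k;\,z,y) &\from \bigwedge_{i=0}^{k}
     \Big(\ok(s_i,z')\wedge I_{q'}(s_0,\ldots,\widehat{s_i},\ldots,s_k;\,z',y)\Big)
     \label{r:step}
\end{align}
Rule~\eqref{r:stop} is present for each final state $q$ of $A$.
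Rule~\eqref{r:step} is present for each transition $q\xrightarrow{a}q'$ of $A$.
In it, $t_0=(z,p_0)$, $s_i=t_i\cdot a$ for $0\le i\le k$, and the hat marks an
omitted entry. So that head variables occur in the bodies, we add to each body
an atom $\Node(\xi)$ for each variable $\xi$ of the rule. The rules
$\Node(x)\from V(x,y)$ and $\Node(y)\from V(x,y)$, for $V\in\V$, make these
atoms true of all nodes. This defines $R_N$.

\emph{The inclusion $\Tr(E)\subseteq R_N(E)$.} Take a trace
$z_0a_1z_1\ldots a_mz_m$ in $E$ and an accepting run $q_0,\ldots,q_m$ of $A$ on
its label. We show by downward induction on $j$ that
\[
  I_{q_j}(t_1,\ldots,t_k;\,z_j,z_m)\text{ is derivable for all }t_1,\ldots,t_k\in\Gamma_j .
\]
For $j=m$, use rule~\eqref{r:stop}. For $j<m$, use rule~\eqref{r:step} with
$a=a_{j+1}$, $q'=q_{j+1}$ and $z'=z_{j+1}$. All of $t_0,\ldots,t_k$ lie in
$\Gamma_j$, so the $\ok$ conditions hold by~\eqref{eq:star}. All of
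$s_0,\ldots,s_k$ lie in $\Gamma_{j+1}$, so the other premises are derivable by
induction. The case $j=0$ and rule~\eqref{r:start} give $G(z_0,z_m)$.

\emph{The converse inclusion when $|E|\le N$.} There are now at most $k$
different tokens. Take a derivation tree of $G(u,v)$. We walk down one branch
and build a trace $z_0a_1z_1\ldots a_jz_j$ with $z_0=u$, together with a run
$q_0,\ldots,q_j$ of $A$ on its label. We maintain that the current fact is
\[
  I_{q_j}(t_1,\ldots,t_k;\,z_j,v),\quad\text{with}\quad
  \{(z_j,p_0),t_1,\ldots,t_k\}=\Gamma_j .
\]
For $j=0$, the premise of rule~\eqref{r:start} is such a fact.

Suppose that the current fact is obtained by rule~\eqref{r:step}, and let
$a_{j+1}$, $q_{j+1}$, $z_{j+1}$ be the $a$, $q'$, $z'$ used there. Then
$\{s_0,\ldots,s_k\}=\Gamma_j\cdot a_{j+1}$, so by~\eqref{eq:star} the $\ok$
conditions say that the extended sequence is a trace. Two of the $k+1$ tokens
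$s_0,\ldots,s_k$ are equal, and we move to the premise that omits one of these
two. It still lists all of $\Gamma_j\cdot a_{j+1}$, so the invariant holds for
$j+1$.

The tree is finite, so we reach a fact obtained by rule~\eqref{r:stop}. There
$q_j$ is final and $z_j=v$. Hence $(u,v)\in\Tr(E)$.
\end{proof}

\subsection{From small instances to arbitrary graph databases}\label{sec:general}

Let $D_Q$ be the following database over $\sigma$. Its nodes are the subsets of
$S$, and $a(X,Y)$ holds iff every $a$-transition of $A$ that starts in $X$ ends
in $Y$.

\begin{lemma}\label{lem:small}
Let $u,v$ be nodes of a database $D$ with $(u,v)\notin Q(D)$. Then there is a
homomorphism $h\colon D\to D_Q$ with $(h(u),h(v))\notin Q(D_Q)$.
\end{lemma}

\begin{proof}
Let $h(x)$ be the set of states that $A$ can reach from $q_0$ by reading the
label of a path of $D$ from $u$ to $x$. Then $h$ is a homomorphism, $h(u)$
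contains $q_0$, and $h(v)$ contains no final state. Consider a path of $D_Q$
from $h(u)$ to $h(v)$. By the definition of the edges of $D_Q$, each run of $A$
from $q_0$ on its label ends in $h(v)$. So this label is not in $L(Q)$.
\end{proof}

\begin{proposition}\label{prop:lift}
Let $N=2^{|S|}$. If $\Tr$ is a rewriting of $Q$ using $\V$, then so is $R_N$.
\end{proposition}

\begin{proof}
For every $D$, Proposition~\ref{prop:program} gives
$Q(D)=\Tr(\V(D))\subseteq R_N(\V(D))$. Suppose that some $(u,v)\in R_N(\V(D))$
is not in $Q(D)$, and take $h$ from Lemma~\ref{lem:small}. It restricts to a
homomorphism $\V(D)\to\V(D_Q)$, and $\V(D_Q)$ has at most $N$ nodes. Therefore
\[
  (h(u),h(v))\in R_N(\V(D_Q))=\Tr(\V(D_Q))=Q(D_Q),
\]
which contradicts the choice of $h$.
\end{proof}

Under the assumptions of Theorem~\ref{thm:main}, $\Tr$ is a rewriting by
Lemma~\ref{lem:trace}(b). So $R_{2^{|S|}}$ is a rewriting by
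Proposition~\ref{prop:lift}, and Theorem~\ref{thm:main} is proved.

\subsection{Views that accept the empty word}

Without $\eps$-freeness a Datalog rewriting may fail to exist, as in
Example~\ref{ex:eps}. In all other cases the same program works.

\begin{proposition}\label{prop:eps}
Let $\V$ be any RPQ view and $Q$ an RPQ. If $Q$ has a Datalog rewriting using
$\V$, then $R_{2^{|S|}}$ is one.
\end{proposition}

\begin{proof}
Let $R$ be a Datalog rewriting. Then $\V$ determines $Q$. By
Lemma~\ref{lem:trace}(a) and Proposition~\ref{prop:lift}, it suffices to show
that $\Tr(\V(D))\subseteq Q(D)$ for every $D$.

Take a trace $z_0a_1z_1\ldots a_mz_m$ in $\V(D)$ with label in $L(Q)$, and a
simple path database $\pi=x_0a_1x_1\ldots a_mx_m$. The map $x_i\mapsto z_i$
gives a homomorphism $\V(\pi)\to\V(D)$. Indeed, edges $V(x_i,x_j)$ with $i<j$
are preserved by the definition of a trace. An edge $V(x_i,x_i)$ occurs only if
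$\eps\in L(V)$, and then $V(z_i,z_i)$ holds as well. From
$(x_0,x_m)\in Q(\pi)=R(\V(\pi))$ we conclude that $(z_0,z_m)\in R(\V(D))=Q(D)$.
\end{proof}

\section{Conclusions}

When an $\eps$-free RPQ view determines an RPQ in a monotone way, a Datalog
rewriting can be read off the automata of the view and of the query. The
program searches for a trace with bounded memory, and it only needs enough
memory to be exact on the view image of the database $D_Q$.

Our program is not linear, and its internal symbols have arity up to
$2^{|S|}\cdot|P|+2$. It therefore does not answer the question of~\cite{FSS15}
whether linear Datalog with binary internal symbols suffices.
Example~\ref{ex:eps} raises another question that we leave open: for views
that accept the empty word, does monotone determinacy always give a rewriting
in Datalog with inequality?

\end{document}
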